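\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\act}{\mathsf{a}}
\newcommand{\Lot}{\operatorname{Lot}}
\newcommand{\Bits}{\operatorname{Bits}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{General Agents for Hidden-State Goals\\ Contain a Model of Their Own Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An agent that is nearly optimal on many goals reveals the transition probabilities of its environment, even when the state is hidden \cite{cifuentes}. Planning with a hidden state also requires the observation kernel, or sensor. We determine what a general agent must know about its sensor, in finite communicating environments with a fixed initial state and with goals phrased over hidden states and actions.

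Suppose that a possibly stochastic agent has relative regret $\delta<1/2$ on all goals of horizon $n$. Then the law of its first action determines the dynamics of the Bayesian belief, at all reachable beliefs, with error $O(1/n)$, where the constant depends on the environment and on $\delta$. For $\delta>0$, what first actions reveal about the sensor is exactly its Blackwell class on each set of states that the agent may have to tell apart.

This knowledge can be large. Fix $\delta\in(0,1)$ and the transition kernel, and let $k\geq2$ be the largest number of states to which one action sequence can lead. Allow any finite number of observations, each delivered as its likelihood vector. Up to logarithmic factors, $n^{(k-1)/2}$ bits about the sensor are necessary in the worst case, even for stochastic agents, and they suffice for deterministic ones.
\end{abstract}

\section{Introduction}

To plan in a world that it cannot see completely, an agent needs two kinds of knowledge. The first is how the state responds to its actions. The second is how its observations depend on the state, which tells it what it will know when it has to make its next decision. Together they determine the evolution of the Bayesian belief, and that is the model on which planning under partial observability is carried out \cite{smallwood}.

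Richens et al.\ \cite{richens} proved that the first kind of knowledge is unavoidable in fully observable environments: the transition kernel can be read from the choices of any deterministic agent that is nearly optimal on deep enough goals. They asked what an agent must learn when there are latent variables. Cifuentes \cite{cifuentes} showed that the transition kernel is still revealed when the agent is stochastic and the state is hidden, provided that goals refer to the hidden state. The goals in that proof are best pursued by moving at random after the first step, so they say nothing about the sensor. One could also hope that knowledge of the sensor is avoidable, since the agent sees its own observations and can learn about them as it acts.

We show that the second kind of knowledge is unavoidable too, and that it can be exponentially larger than the first. We work in the setting of \cite{cifuentes}: the environment is finite and communicating, the initial state is fixed, and goals refer to hidden states and actions.

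Our first result (Theorem~\ref{thm:extract}) concerns agents with relative regret $\delta<1/2$ on all goals of horizon $n$. Their first actions determine the transition kernel and the law of the next belief, at every reachable belief, with error $O(1/n)$. The constant depends on the environment and on $\delta$. We need no reset action and no rank or positivity condition on the sensor. Theorem~\ref{thm:limits} gives a converse for $\delta>0$: it characterizes the pairs of environments that first actions cannot distinguish, and shows that the rate for the sensor is optimal.

Our second result (Theorem~\ref{thm:bits}) measures the size of this knowledge. Suppose that the agent is given the transition kernel, and that every observation comes with its exact likelihood vector, so that the agent can always compute its current belief. Let $k\ge2$ be the largest number of states to which a single action sequence can lead. For every fixed $\delta\in(0,1)$, and in the worst case over finite sensors, the number of further bits needed to be $\delta$-optimal at horizon $n$ is
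\[
n^{(k-1)/2}\quad\text{up to logarithmic factors.}
\]
By comparison, $O(\log n)$ bits are enough for a transition kernel whose nonzero entries are bounded below. The theorem also quantifies, for sensors, the suggestion in \cite{cifuentes} that randomness can stand in for knowledge. At fixed $\delta$, randomness saves at most a polylogarithmic factor in the number of bits. A stochastic agent with no further bits can guarantee a fraction $\exp(-n^{(k-1)/(k+1)+o(1)})$ of the optimum, and no more.

The main obstacle is that goals cannot mention observations, and nothing returns the environment to a known state with certainty. We use goals that prescribe the hidden trajectory up to a few alternatives. A synchronization lemma shows that, in every communicating environment, such alternatives can be closed into loops with the same actions and exactly the same probability. Out of these loops we build repeated guessing games and lotteries with known odds. An agent that must choose between a game and a lottery has to know how well it is going to see.

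Several recent works are close to ours. Nayebi \cite{nayebi} recovers predictions of future observations from bets, using a report bit and external lotteries. Goyal and Yadav \cite{goyal} recover observable predictions from the first actions of deterministic agents on goals phrased over observations. They also use reference lotteries and the set of models compatible with given first actions. Neither work identifies how observations depend on hidden states. For observable states, Lu et al.\ \cite{lu} obtain error $O(1/n)+O(\delta)$ on certified transitions, and Harwood et al.\ \cite{harwood} show that an optimal policy for one reward carries $|\states|\log|\actions|$ bits about a uniformly random environment. The closest idea comes from decision theory, where Dillenberger et al.\ \cite{dlst} identify a distribution of posteriors from exact preferences over menus of acts. Here the choices are only correct up to a constant factor, and the menus must be built inside an unknown environment.

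Section~\ref{sec:defs} fixes the framework and Section~\ref{sec:prev} recalls the earlier theorem. Section~\ref{sec:new} contains our results and their proofs, and Section~\ref{sec:conc} discusses their limits.

\section{Basic definitions}\label{sec:defs}

For a nonzero vector $x\geq0$ we write $[x]=x/\|x\|_1$. The coordinatewise product is $x\odot y$, and $t_+=\max\{t,0\}$. The simplex of distributions on $B$ is $\Delta(B)$, and $W_1$ is the Wasserstein distance between measures on a simplex with the $\ell_1$ metric. Logarithms are natural unless a base is shown.

\begin{definition}
Fix finite sets $\states$ and $\actions$ with $|\actions|\geq2$, and an initial state $s_0$. A \textbf{world} is a tuple $M=(\states,\actions,P,O,\Omega)$, where $P(s'|s,a)$ is a transition kernel, $O$ is a finite set of observations, and the \textbf{sensor} $\Omega(o|s)$ is a kernel from $\states$ to $O$. We require $P$ to be \textbf{communicating}: each state can be reached from each other one with positive probability. We call $P$ \textbf{random} if some entry lies in $(0,1)$.
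\end{definition}

At time $t$ an observation $o_t$ is drawn from $\Omega(\cdot|s_t)$, an action $a_t$ is taken, and $s_{t+1}$ is drawn from $P(\cdot|s_t,a_t)$. A \textbf{policy} maps $o_0a_0\ldots o_t$ to a distribution for $a_t$. The \textbf{likelihood vector} of $o$ is $\Omega_o=(\Omega(o|s))_{s\in\states}$.

A \textbf{goal}, as in \cite{richens,cifuentes}, is a finite disjunction of sequences of conditions $\top[X]$, $\bigcirc[X]$ or $\Diamond[X]$, with $X\subseteq\states\times\actions$. These ask that the state-action pair lie in $X$ now, at the next step, or eventually. Each condition is evaluated from the time at which the preceding one was first met. The \textbf{depth} of a goal is the length of its longest sequence, and its \textbf{width} is the number of sequences. We write $\Psi$ for the set of all goals and $\Psi_n$ for those of depth $n$.

The goals of \textbf{horizon} $n$ are the disjunctions of sequences $\langle\top[X_0],\bigcirc[X_1],\ldots,\bigcirc[X_{n-1}]\rangle$. They form a subset $\Phi_n\subseteq\Psi_n$, and they express exactly the events determined by the first $n$ state-action pairs.

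\begin{definition}
The \textbf{value} of a goal is $V_M(\psi)=\sup_\pi\Pr_M(\psi|\pi)$. An \textbf{agent} assigns a policy $\pi_\psi$ to each goal. It is \textbf{$\delta$-optimal} on $\Phi\subseteq\Psi$ if $\Pr_M(\psi|\pi_\psi)\geq(1-\delta)V_M(\psi)$ for all $\psi\in\Phi$. Its \textbf{opening} in $M$ is the law of its first action on each goal:
\[
q_\psi(a)=\sum_o\Omega(o|s_0)\,\pi_\psi(a|o).
\]
A world $M'$ is \textbf{$(n,\delta)$-compatible} with $q$ if some agent that is $\delta$-optimal on $\Phi_n$ in $M'$ has, in $M'$, the opening $q$ on $\Phi_n$.
\end{definition}

The opening is what one sees on starting the agent at $s_0$. If $s_0$ always emits the same observation, then $q_\psi$ is a single query to the policy. Primes will mark objects that belong to $M'$, whose observation set may differ from that of $M$.

A \textbf{belief} $b\in\Delta(\states)$ is \textbf{reachable} if it is the posterior of the current state after some history that has positive probability under some policy. After action $a$, the next state has law $p_{b,a}=\sum_sb(s)P(\cdot|s,a)$. The \textbf{belief kernel} $K_M(b,a)$ is the law of the next belief: each $o$ contributes mass $\ip{p_{b,a}}{\Omega_o}$ at the point $[p_{b,a}\odot\Omega_o]$.

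\begin{definition}
An \textbf{ambiguity set} of $M$ is the support of $p_{b,a}$ for a reachable belief $b$ and an action $a$. For nonempty $B\subseteq\states$, let $\mu_B$ be the law of the posterior on $B$ after one observation of a uniformly random state of $B$.
\end{definition}

The measure $\mu_B$ has the uniform vector as its mean. For every positively homogeneous function $F$ on $\R_+^B$,
\begin{equation}\label{eq:standard}
\sum_oF(\Omega_o|_B)=|B|\int F\,d\mu_B .
\end{equation}
This is Blackwell's standard measure. Two sensors have the same $\mu_B$ exactly when, on the states of $B$, each can be simulated by processing the output of the other \cite{blackwell}. We therefore call $\mu_B$ the \textbf{Blackwell class} of the sensor on $B$.

\begin{example}\label{ex:chain}
The running example of \cite{cifuentes} has five states in a row. The agent starts in the middle and tries to move left or right, and each attempt may leave it in place. The sensor reports the state, except that it outputs \textsc{fail} with probability $p_F$. Two neighbouring states form an ambiguity set $B$. The measure $\mu_B$ has mass $p_F$ at $(\frac12,\frac12)$ and mass $(1-p_F)/2$ at each endpoint of $\Delta(B)$, so it determines $p_F$.
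\end{example}

\section{Previous result}\label{sec:prev}

Our starting point is the following statement, although our proofs do not use it.

\begin{theorem}[\cite{cifuentes}, Theorems 2 and 3]\label{thm:old}
Fix $\delta<1/2$. From a possibly stochastic agent that is $\delta$-optimal on $\Psi_{2n+1}$, each probability $P(s'|s,a)$ can be estimated with error $O(1/\sqrt n)$.
\end{theorem}

The proof follows \cite{richens}. It offers two goals that require different first actions, so that the opening shows which one the agent finds easier. We use this device in the following form. Fix two distinct actions $\act_0,\act_1$.

\begin{lemma}\label{lem:choice}
Let $\delta<1/2$ and $\Gamma=1/(1-2\delta)$, and let $M$ and $M'$ be $(n,\delta)$-compatible with the same opening. Let $\xi_0,\xi_1\in\Phi_n$, where $\xi_i$ requires the first action to be $\act_i$. Then, for $i\in\{0,1\}$,
\[
V_M(\xi_i)>\Gamma V_M(\xi_{1-i})\quad\Longrightarrow\quad V_{M'}(\xi_{1-i})\leq\Gamma V_{M'}(\xi_i).
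\]
If the opening is deterministic, this holds for every $\delta<1$ with $\Gamma=1/(1-\delta)$.
\end{lemma}

\begin{proof}
Let $q$ be the opening on $\xi_0\vee\xi_1$. Since $s_0$ is fixed, $o_0$ carries no information, and the agent succeeds with probability at most $q(\act_0)V_M(\xi_0)+q(\act_1)V_M(\xi_1)$. Under the hypothesis, $q(\act_i)\leq1/2$ would make this smaller than $(1-\delta)V_M(\xi_i)$. Hence $q(\act_i)>1/2$. If the conclusion failed, the same argument in $M'$ would give $q(\act_{1-i})>1/2$. For a deterministic opening, note that $q(\act_i)\le 1/2$ means $q(\act_i)=0$.
\end{proof}

Theorem~\ref{thm:old} has no analogue for the entries of $\Omega$, even with access to the whole policy.

\begin{example}\label{ex:labels}
Let $0<\delta<1/2$, and let every action lead to a uniformly random one of two states. In one world the sensor names the true state with probability $1-\delta$. In a second world it names the other state with probability $1-\delta$. Consider the agent that plays optimally for the first world if $o_0=s_0$, and for the second world otherwise. It is $\delta$-optimal on every $\Phi_n$ in both worlds.
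\end{example}

An agent can therefore sometimes learn what its observations mean while it acts. We will see that it must know beforehand how informative they are.

\section{New results}\label{sec:new}

\subsection{Building goals from loops}

A \textbf{walk} of length $r$ is a sequence $\gamma=s_0a_0s_1\ldots s_r$ that starts at the initial state. We write $\gamma(i)=s_i$ and $P(\gamma)=\prod_iP(s_{i+1}|s_i,a_i)$. The walk is \textbf{possible} if $P(\gamma)>0$, and it is a \textbf{loop} if $s_r=s_0$. Its \textbf{word} is $a_0\ldots a_{r-1}$. A set of walks of length less than $n$ defines a goal in $\Phi_n$, namely that the history begins with one of them.

A \textbf{task} of length $r$ is a nonnegative function $u$ on walks of length $r$. Its value $V_M(u)$ is the largest expectation of $u$ that a policy can obtain. We identify sets of walks with their indicators. A set of walks with a common word has value $\sum_\gamma P(\gamma)$, attained by playing that word. A \textbf{loop task} vanishes outside the loops. If $u$ is a loop task and $v$ is a task, their concatenation is $(uv)(\gamma\gamma')=u(\gamma)v(\gamma')$, and $u^T$ is the concatenation of $T$ copies of $u$.

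\begin{lemma}\label{lem:product}
If $u$ is a loop task, every policy satisfies $\E[uv]\leq\E[u]\,V_M(v)$. Moreover, $V_M(uv)=V_M(u)V_M(v)$.
\end{lemma}

\begin{proof}
Condition on the initial loop and on the observations made before its last state. What follows is a fresh run from $s_0$, under a policy that depends only on the past actions and observations. This gives the inequality. Equality of values follows by playing optimal policies for $u$ and $v$ in turn.
\end{proof}

Call a family of loops \textbf{balanced} if they have the same word and use each transition $(s,a,s')$ the same number of times. Balanced loops have equal probabilities under \emph{every} transition kernel.

\begin{lemma}\label{lem:balance}
Any possible walks $\gamma_1,\ldots,\gamma_j$ with a common word can be extended to a balanced family of possible loops.
\end{lemma}

\begin{proof}
We use a maximality argument familiar from synchronizing automata \cite{ckk}. Call two states \emph{separated} if no word can lead both to a common state with positive probability. In particular, separated states are distinct. If a word can lead separated states $x,y$ to $x',y'$, then $x',y'$ are separated.

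Let $I$ be a largest set of pairwise separated states. Suppose that a word $w$ can lead $s_0$ to two separated states $y,y'$. Choose $x\in I$ and a word $v$ that can lead $x$ to $s_0$. From each element of $I\setminus\{x\}$, follow $vw$ along any path of positive probability. The endpoints, together with $y$ and $y'$, are $|I|+1$ pairwise separated states, a contradiction.

So the endpoints of possible walks with a common word are never separated. We may thus extend all the $\gamma_i$ by a common word that merges two distinct endpoints, extending walks with equal endpoints in the same way. Repeat this until one endpoint remains, and then return to $s_0$. This gives possible loops $\lambda_1,\ldots,\lambda_j$ with a common word. The cyclic concatenations $\lambda_i\lambda_{i+1}\cdots\lambda_j\lambda_1\cdots\lambda_{i-1}$ are balanced.
\end{proof}

We now fix two devices for a random kernel $P$. The first lets the agent spell out a message. Choose possible loops $\lambda_0,\lambda_1$ with first actions $\act_0,\act_1$, and define the \textbf{letters} $\kappa_0=\lambda_0\lambda_1$ and $\kappa_1=\lambda_1\lambda_0$. For $e\in\{0,1\}^\ell$ put $\kappa_e=\kappa_{e_1}\cdots\kappa_{e_\ell}$.

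The second turns numerical payoffs into goals. Since $P$ is random and communicating, there are two distinct possible walks with the same word. Lemma~\ref{lem:balance} extends them to balanced loops $c_0\neq c_1$, which act as a fair coin in the manner of von Neumann \cite{vonneumann}. Let $u$ be a loop task with values in $\{0\}\cup[1,2^\ell]$. The \textbf{lottery} $\Lot_\ell(u)$ is the set of walks that consist of a loop $\gamma$ followed by one of the first $\lceil u(\gamma)\rceil$ elements of $\{c_0,c_1\}^\ell$, in lexicographic order.

\begin{lemma}\label{lem:devices}
The following hold in every world $M'$, whether or not $P'=P$.
\begin{enumerate}
\item[(a)] Each $\kappa_e$ with $e\in\{0,1\}^\ell$ has value $P'(\kappa_0)^\ell$, and every policy satisfies $\sum_e\Pr_{M'}(\kappa_e)\leq P'(\kappa_0)^\ell$.
\item[(b)] $P'(c_0)^\ell\,V_{M'}(u)\leq V_{M'}(\Lot_\ell(u))\leq2P'(c_0)^\ell\,V_{M'}(u)$.
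\end{enumerate}
\end{lemma}

\begin{proof}
The letters have equal probabilities and different first actions, so the set $\{\kappa_0,\kappa_1\}$ has value $P'(\kappa_0)$. Lemma~\ref{lem:product} gives (a). After $\gamma$, the lottery is won with probability at most $\lceil u(\gamma)\rceil P'(c_0)^\ell$. Playing the common word of the coins attains this for all $\gamma$ at once. Since $u\leq\lceil u\rceil\leq2u$, part (b) follows.
\end{proof}

\subsection{Recovering the sensor}

Our estimator returns any world compatible with the agent's opening. The true world is one candidate, and the next theorem says that all candidates are close to it.

\begin{theorem}\label{thm:extract}
Let $M$ be a world and let $0\le\delta<1/2$. There is a constant $C=C(M,\delta)$ with the following property. Let $q$ be the opening of an agent that is $\delta$-optimal on $\Phi_n$ in $M$, and let $M'$ be any world that is $(n,\delta)$-compatible with $q$. Then
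\begin{align}
|P(s'|s,a)-P'(s'|s,a)|&\leq C/n&&\text{for all }s,a,s',\label{eq:P}\\
W_1(\mu_B,\mu'_B)&\leq C/n&&\text{for all ambiguity sets $B$ of }M,\label{eq:mu}\\
W_1\big(K_M(b,a),K_{M'}(b,a)\big)&\leq C/n&&\text{for all $a$ and all reachable beliefs $b$ of }M.\label{eq:K}
\end{align}
For deterministic openings the same holds for every $\delta<1$.
\end{theorem}

A guessing game about the current state also measures the information collected on the way to that state. The following lemma removes the earlier information. It is a quantitative form of two classical facts: binary decision problems determine an experiment, and Hellinger transforms are multiplicative \cite{torgersen}.

\begin{lemma}\label{lem:deconv}
Let $G$ be a finite family of vectors in $\R_+^B$ that contains a strictly positive vector $g_*$. For a finitely supported signed measure $\chi$ on $\Delta(B)$, put
\[
\|\chi\|_G=\sup_{\|v\|_\infty\leq1}\Big|\int\sum_{g\in G}\ip{v}{g\odot z}_+\,d\chi(z)\Big|.
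\]
For every finitely supported probability measure $\mu$ there is $C=C(G,\mu)$ such that $W_1(\mu,\nu)\leq C\|\mu-\nu\|_G$ for all finitely supported probability measures $\nu$.
\end{lemma}

\begin{proof}
Let $G*\chi$ be the measure to which each pair $(g,z)$ with $g\odot z\ne0$ contributes mass $\chi(z)\|g\odot z\|_1$ at $[g\odot z]$. The integral in the statement equals $\int\ip vz_+\,d(G*\chi)$.

We first show that $\|\cdot\|_G$ is a norm. Suppose that $\|\chi\|_G=0$. If $G*\chi\neq0$, choose $v$ such that $\ip v\cdot$ is injective on its support. For a suitable $t$, the function $(\ip vz-t)_+=\ip{v-t\mathbf1}{z}_+$ is nonzero at exactly one point of that support, a contradiction. Hence $G*\chi=0$.

If $\chi\neq0$, let $E\subseteq B$ be maximal under inclusion among the supports of the vectors $z$ with $\chi(z)\neq0$. For $\alpha$ in the interior of $\Delta(E)$, the function $F_\alpha(z)=\prod_{s\in E}z(s)^{\alpha(s)}$ is homogeneous and multiplicative. Therefore
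\[
0=\int F_\alpha\,d(G*\chi)=\Big(\sum_{g\in G}F_\alpha(g)\Big)\sum_{z:\ \operatorname{supp}z=E}\chi(z)\,e^{\ip{\alpha}{\log z|_E}}.
\]
The first factor is positive because of $g_*$. The vectors $\log z|_E$ are distinct modulo constant vectors, so the exponentials are linearly independent functions of $\alpha$. This contradicts the choice of $E$, and so $\chi=0$.

Now let $\varepsilon=\|\mu-\nu\|_G$. Let $Z_s$ be the set of $s$-th coordinates of the points in the support of $G*\mu$, and put $f(z)=\sum_s\dist(z(s),Z_s)$. Each summand is piecewise linear in one coordinate, so on the simplex $f$ is a fixed linear combination of functions $\ip vz_+$. Since $\int f\,d(G*\mu)=0$, we get $\int f\,d(G*\nu)=O(\varepsilon)$.

The function $f$ is the $\ell_1$ distance to the finite grid $\prod_sZ_s$. Let $Z$ be the part of that grid in $\Delta(B)$. The other grid points are at positive distance from $\Delta(B)$, so $f\geq c\dist(\cdot,Z)$ on $\Delta(B)$ for some $c>0$. The map $z\mapsto[g_*\odot z]$ is a bi-Lipschitz bijection of $\Delta(B)$. The preimage $R$ of $Z$ under it is finite and contains the support of $\mu$. Keeping only the contribution of $g_*$ to $G*\nu$, we obtain $\int\dist(z,R)\,d\nu=O(\varepsilon)$.

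Thus there is a probability measure $\bar\nu$ on $R$ with $W_1(\nu,\bar\nu)=O(\varepsilon)$. The integrands defining $\|\cdot\|_G$ are uniformly Lipschitz, so $\|\mu-\bar\nu\|_G=O(\varepsilon)$. Signed measures on $R$ form a finite-dimensional space that does not depend on $\nu$, and all norms on it are equivalent. Hence $W_1(\mu,\bar\nu)=O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extract}]
Implicit constants depend only on $M$ and $\delta$. All the distances in the statement are at most $2$, so we may assume that $n$ is large. Let $\Gamma$ be as in Lemma~\ref{lem:choice}.

\emph{Step 1: possible transitions remain possible.} Write $P(e)$ for the probability of a transition $e=(s,a,s')$. There is a word $w$ which, from each state, uses each transition $e$ with $P(e)>0$ with positive probability. To build it, go through all pairs of a starting state and such a transition, and extend the word for each pair in turn.

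Fix $e$ with $P(e)>0$. Let $\xi_0$ ask that the agent play $\act_0w^T$ and that $e$ be used. Let $\xi_1$ ask that it play $\act_1w^T$ and that $e$ not be used. Their values in $M$ tend to $1$ and $0$ as $T$ grows. If $P'(e)=0$, their values in $M'$ are $0$ and $1$, which contradicts Lemma~\ref{lem:choice} for a large constant $T$. Hence $P'(e)>0$.

Suppose that $P$ is not random. Let $\xi_0$ ask for the unique $P$-possible walk with word $\act_0w^T$, and let $\xi_1$ ask for any $P$-impossible walk with word $\act_1w^T$. Their values in $M$ are $1$ and $0$. Both $P$-possible walks use $e$ at least $T$ times, so Lemma~\ref{lem:choice} gives $1-P'(e)^T\leq\Gamma P'(e)^T$. Taking $T$ of order $n$ proves \eqref{eq:P}. All ambiguity sets are singletons, so \eqref{eq:mu} is trivial. In Steps 2--4 we may therefore assume that $P$ is random.

\emph{Step 2: values of short tasks.} Let $u$ be a loop task of length $r$ with values in $\{0\}\cup[1,4]$. We claim that
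\begin{equation}\label{eq:values}
V_{M'}(u)=V_M(u)+O_r(1/n).
\end{equation}
Write $V=V_M(u)$ and $V'=V_{M'}(u)$. For $\alpha,\beta\geq1$ and $2^\ell\geq\max\{\alpha4^T,\beta\}$, consider
\[
\xi_0=\kappa_0\Lot_\ell(\alpha u^T),\qquad\xi_1=\kappa_1\Lot_\ell(\beta),
\]
where $\beta$ is regarded as a task of length zero. By Lemmas~\ref{lem:product} and~\ref{lem:devices}, their values in $M$, divided by $P(\kappa_0)P(c_0)^\ell$, lie in $[\alpha V^T,2\alpha V^T]$ and $[\beta,2\beta]$. The same holds in $M'$ with primes, and the common factor there is positive by Step 1. As long as these walks are shorter than $n$, Lemma~\ref{lem:choice} gives
\[
V^T>2\Gamma\frac\beta\alpha\ \Longrightarrow\ (V')^T\geq\frac1{2\Gamma}\frac\beta\alpha,
\qquad\qquad
\frac\beta\alpha>2\Gamma V^T\ \Longrightarrow\ (V')^T\leq2\Gamma\frac\beta\alpha .
\]
If $V>0$, then $p_{\min}^r\leq V\leq4$, where $p_{\min}$ is the least nonzero entry of $P$. Take $\beta/\alpha=V^T/(3\Gamma)$ and then $\beta/\alpha=3\Gamma V^T$, with $\min\{\alpha,\beta\}=1$. Both choices need only $\ell=O_r(T)$, so $T$ can be of order $n$. We obtain $|\log(V'/V)|\leq\log(6\Gamma^2)/T$, which implies \eqref{eq:values}. If $V=0$, use the second implication with $T=\beta=1$, $\alpha=2^{\ell-2}$ and $\ell$ of order $n$.

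\emph{Step 3: the transition kernel.} For each $s$, fix nonempty paths $x_s$ from $s_0$ to $s$ and $y_s$ from $s$ to $s_0$ that have positive probability under $P$. For $e=(s,a,s')$, apply \eqref{eq:values} to the loops $x_s\,e\,y_{s'}$ and $x_sy_s$, and divide. Let $h(s)$ be proportional to $P(y_s)/P'(y_s)$, with $\max h=1$. The result is
\[
P'(s'|s,a)\,h(s)=P(s'|s,a)\,h(s')+O(1/n).
\]
Summing over $s'$ gives $1-h(s)=\sum_{s'}P(s'|s,a)(1-h(s'))+O(1/n)$. The terms of this sum are nonnegative, so the estimate $1-h=O(1/n)$ passes from a state to each of its successors. It holds at a maximizer of $h$, and hence everywhere. This proves \eqref{eq:P}.

\emph{Step 4: the sensor.} Fix possible walks $\gamma_1,\ldots,\gamma_j$ of length $t$ with a common word. For $v\in\R^j$ put
\[
H_M(v)=\sum_{o_0,\ldots,o_t}\Big(\sum_{l=1}^jv_l\prod_{i=0}^t\Omega(o_i|\gamma_l(i))\Big)_+ .
\]
We claim that
\begin{equation}\label{eq:hinge}
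H_{M'}(v)=H_M(v)+O(\|v\|_\infty/n),
\end{equation}
with a constant that may depend on the walks. By adding up the coordinates of equal walks and rescaling, we may assume that the walks are distinct and that $\|v\|_\infty=1$.

For $i\in\{0,1\}$, extend every $\gamma_l$ by the action $\act_i$ and a possible next state. Lemma~\ref{lem:balance} extends the resulting walks to balanced loops $\bar\gamma_{l,i}$. Put $\lambda_{l,i}=\bar\gamma_{l,i}\bar\gamma_{1,1-i}$. These $2j$ distinct loops use the same transitions equally often, so they have a common probability $p>0$ under $P$ and a common probability $p'=p+O(1/n)$ under $P'$. The word of $\lambda_{l,i}$ depends only on $i$, and the two words first differ at time $t$.

Let $u(\lambda_{l,0})=2+v_l$ and $u(\lambda_{l,1})=2$, and let $u$ vanish elsewhere. An optimal policy follows the common prefix, chooses $i$ on the basis of $o_0,\ldots,o_t$, and then follows the chosen word. Hence $V_M(u)=p(2j+H_M(v))$, and likewise in $M'$. Now \eqref{eq:hinge} follows from \eqref{eq:values}.

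Let $B$ be an ambiguity set, arising from a history $o_0a_0\ldots o_{t-1}$ and an action $a_{t-1}$. For each $s\in B$ there is a possible walk $\gamma_s$ with word $a_0\ldots a_{t-1}$ that ends at $s$, and along which those observations have positive probability. For each sequence $\omega$ of $t$ observations, define $g_\omega\in\R_+^B$ by $g_\omega(s)=\prod_{i<t}\Omega(\omega_i|\gamma_s(i))$. The family $G=(g_\omega)$ contains a strictly positive vector. Restrict all likelihood vectors to $B$. For $\|v\|_\infty\leq1$,
\begin{align*}
\sum_{\omega,o}\ip v{g_\omega\odot\Omega_o}_+&=\sum_{\omega',o'}\ip v{g'_{\omega'}\odot\Omega'_{o'}}_++O(1/n)\\
&=\sum_{\omega,o'}\ip v{g_\omega\odot\Omega'_{o'}}_++O(1/n).
\end{align*}
The first equality is \eqref{eq:hinge} for the walks $\gamma_s$. The second is \eqref{eq:hinge} for their prefixes of length $t-1$, applied to each vector $v\odot\Omega'_{o'}$. The errors add up to $O(1/n)$ because $\sum_{o'}\|\Omega'_{o'}\|_\infty\leq|B|$. By \eqref{eq:standard}, we have shown that $\|\mu_B-\mu'_B\|_G=O(1/n)$. Lemma~\ref{lem:deconv} gives \eqref{eq:mu}, since there are finitely many sets $B$.

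\emph{Step 5: the belief kernel.} Let $f$ be $1$-Lipschitz on $\Delta(\states)$, shifted so that $|f|\leq2$. Its homogeneous extension $F(x)=\|x\|_1f([x])$ is $4$-Lipschitz. If $p=p_{b,a}$ has support $B$, then
\[
\int f\,dK_M(b,a)=\sum_oF(p\odot\Omega_o)=|B|\int F(p\odot z)\,d\mu_B(z).
\]
Replacing $\Omega$ by $\Omega'$ changes this by at most $4|B|\,W_1(\mu_B,\mu'_B)$. Then replacing $p$ by $p'_{b,a}$ in the sum changes it by at most $4\|p-p'_{b,a}\|_1$. Both bounds are $O(1/n)$ uniformly in $b$, and Kantorovich duality gives \eqref{eq:K}.
\end{proof}

Every sequence in a goal of $\Phi_n$ is completed at step $n-1$. Multiplying the payoff by a positive function of the completion time, such as a discount, therefore does not change which agents are $\delta$-optimal on $\Phi_n$. The possibility that a time penalty might invalidate Theorem~\ref{thm:old} is raised in \cite{cifuentes}. Theorem~\ref{thm:extract} shows that recovery survives penalties of this form.

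\subsection{What cannot be recovered}

Theorem~\ref{thm:extract} finds everything that an opening is forced to contain.

\begin{theorem}\label{thm:limits}
Let $0<\delta<1/2$.
\begin{enumerate}
\item[(a)] For worlds $M$ and $M'$, the following are equivalent:
\begin{enumerate}
\item[(i)] they admit agents that are $\delta$-optimal on $\Psi$ and have the same opening;
\item[(ii)] $P=P'$, and $\mu_B=\mu'_B$ for every ambiguity set $B$ of $M$;
\item[(iii)] $V_M(\psi)=V_{M'}(\psi)$ for every $\psi\in\Psi$.
\end{enumerate}
\item[(b)] Let $B$ be an ambiguity set of $M$ with $|B|\geq2$. There is $c>0$ such that, for every $n$, some world $M'$ with $W_1(\mu_B,\mu'_B)\geq c/n$ shares with $M$ an agent that is $\delta$-optimal on $\Phi_n$ and has the same opening in both.
\end{enumerate}
\end{theorem}

The proof rests on a bound for planning with the wrong sensor. Let $\mathcal F_B$ be the set of functions $z\mapsto\max_i\ip{v_i}z$ on $\Delta(B)$, with finitely many $v_i\in[0,1]^B$. Put
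\[
D(\mu,\nu)=\sup_{f\in\mathcal F_B}\Big|\int f\,d(\mu-\nu)\Big|.
\]
This is a version of Le Cam's distance between experiments \cite{torgersen}.

\begin{lemma}\label{lem:plan}
Let $M$ and $M^\circ$ have the same transition kernel, and suppose that $D(\mu_B,\mu^\circ_B)\leq\varepsilon\leq1/|\states|$ for every ambiguity set $B$ of $M$. For each $\psi\in\Phi_n$ there is a deterministic rule that succeeds in $M$ with probability at least
\[
(1-|\states|\varepsilon)^n\,V_{M^\circ}(\psi).
\]
The rule depends only on $\psi$ and $M^\circ$. It ignores $o_0$, and it uses each later observation $o$ only through $[\Omega_o]$.
\end{lemma}

\begin{proof}
We use the standard dynamic program \cite{smallwood}. For a nonnegative function $\beta$ on walks of length $t$, put $\beta^a(\gamma as')=\beta(\gamma)P(s'|\gamma(t),a)$. Let $\beta^a\odot x$ be obtained by multiplying the weight of each walk by the coordinate of $x$ at its last state. Define
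\[
U_n(\beta)=\sum_{\gamma\text{ satisfying }\psi}\beta(\gamma),\qquad U_t(\beta)=\max_a\sum_oU_{t+1}(\beta^a\odot\Omega^\circ_o).
\]
Each $U_t$ is a maximum of finitely many linear forms with nonnegative coefficients, and $U_0(1)=V_{M^\circ}(\psi)$.

The rule starts from $\beta=1$, plays the first maximizing action $a$, and replaces $\beta$ by $\beta^a\odot\Omega_o$ on seeing $o$. By homogeneity, using $[\Omega_o]$ instead leads to the same actions. After a history of positive probability, the endpoints of the walks in the support of $\beta^a$ form an ambiguity set $B$ of $M$. The function $f(z)=U_{t+1}(\beta^a\odot z)$ is a maximum of nonnegative linear forms in $z\in\R_+^B$. If $c$ is their largest coefficient, then $f\in c\mathcal F_B$, and Jensen's inequality gives $\int f\,d\mu^\circ_B\geq c/|B|$. Hence $\int f\,d\mu_B\geq(1-|\states|\varepsilon)\int f\,d\mu^\circ_B$. By \eqref{eq:standard},
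\[
\sum_oU_{t+1}(\beta^a\odot\Omega_o)\geq(1-|\states|\varepsilon)\,U_t(\beta).
\]
Sum this over histories and iterate. The sum of $U_n(\beta)$ over histories is the success probability in $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(a) Letting $n\to\infty$ in Theorem~\ref{thm:extract} shows that (i) implies (ii).

Assume (ii). By \eqref{eq:standard} and induction on the length of the history, the two worlds have the same reachable beliefs, and hence the same ambiguity sets. Lemma~\ref{lem:plan} with $\varepsilon=0$, used in both directions, gives equal values on each $\Phi_n$. A history satisfies a goal exactly when one of its finite prefixes witnesses this. So every goal is an increasing union of goals of finite horizon, and its value is the supremum of theirs. This proves (iii).

Assume (iii). Let $\psi_a$ be $\psi$ with the further requirement that the first action be $a$. This is again a goal, and $V_M(\psi)=\max_aV_M(\psi_a)$. Both agents can start with the same maximizing action and then follow a $\delta$-optimal policy for $\psi_a$ in their own world. This proves (i).

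(b) The blind sensor and the perfect sensor have different Blackwell classes on $B$. Choose one of them, $\Omega^1$, with $\mu^1_B\neq\mu_B$, and give it new symbols. Let $\Omega'$ use $\Omega^1$ with probability $\varepsilon=\delta/((|\states|+1)n)$ and $\Omega$ otherwise, and let $P'=P$. Then $\mu'_E=(1-\varepsilon)\mu_E+\varepsilon\mu^1_E$ for every $E$. Hence $W_1(\mu_B,\mu'_B)=\varepsilon W_1(\mu_B,\mu^1_B)$ and $D(\mu_E,\mu'_E)\leq\varepsilon$. Take an optimal agent for $M$ that ignores $o_0$, and extend it arbitrarily to histories with new symbols at later times. By Lemma~\ref{lem:plan}, it succeeds in $M'$ with probability at least
\[
(1-\varepsilon)^nV_M(\psi)\geq(1-\varepsilon)^n(1-|\states|\varepsilon)^nV_{M'}(\psi)\geq(1-\delta)V_{M'}(\psi).\qedhere
\]
\end{proof}

\subsection{The size of the sensor model}

We now fix a random kernel $P$ and count the bits that an agent needs about $\Omega$. To avoid charging for the arbitrary names of observations, we tell the agent what each one means.

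Call a sensor \textbf{calibrated} if each observation $o$ is itself the vector $[\Omega_o]\in\Delta(\states)$. Any sensor becomes calibrated when its observations are replaced by these vectors. This preserves every $\mu_B$, and therefore every value. Agents in this subsection accept observations from all of $\Delta(\states)$.

\begin{definition}
For $L>0$ and $1\leq m\leq\infty$, let $N$ be the least number of agents such that, for each finite calibrated sensor with at most $m$ observations, one of them is $(1-e^{-L})$-optimal on $\Phi_n$. Put $\Bits(n,L,m)=\log_2N$.
\end{definition}

Thus $\Bits(n,L,m)$ is the length of the shortest advice about the sensor that secures a fraction $e^{-L}$ of the optimum on every goal. The agents may be stochastic, may depend on $P$, and may learn from their observations.

\begin{theorem}\label{thm:bits}
Let $P$ be random and communicating. Let $k\geq2$ be the largest number of states to which a single word can lead from $s_0$, and put $d=k-1$. There are $c,C>0$, depending only on $P$ and $s_0$, such that for all $n\geq2$, $0<L\leq n$ and $1\leq m\leq\infty$,
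\begin{align*}
\Bits(n,L,m)&\geq c\,\min\Big\{m,\Big(\frac n{(L+1)\log n}\Big)^{d/2}\Big\}-C(L+1),\\
\Bits(n,L,m)&\leq C\,\min\Big\{m,\Big(\frac nL\Big)^{d/2}\Big\}\Big(\log\frac{4n}L\Big)^{d/2+2}.
\end{align*}
The upper bound is attained by deterministic agents.
\end{theorem}

The exponent has a geometric source. Under a quadratic score, moving a posterior by $h$ changes the value of a guessing game by about $h^2$. Repeating the game $n$ times makes $h\approx n^{-1/2}$ matter, and a simplex of dimension $d$ has about $n^{d/2}$ cells of that size.

We use two standard facts. The Gilbert--Varshamov bound gives at least $e^{J/8}$ words in $\{0,1\}^J$ at pairwise Hamming distance at least $J/4$. Bronshtein's theorem \cite{bronshtein} says that the convex functions on $[0,1]^d$ with a given bound and a given Lipschitz constant can be covered by $\exp(O(\eta^{-d/2}))$ uniform balls of radius $\eta\leq1$. The upper bound needs a dual form of Bronshtein's theorem. Such statements belong to the theory of entropy duality (see \cite{milman}), and we give a direct proof.

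\begin{lemma}\label{lem:cover}
Let $|B|\leq d+1$ and $0<\varepsilon\leq1/4$. The finitely supported probability measures on $\Delta(B)$ can be split into $\exp(O_d(\varepsilon^{-d/2}\log^{d/2+2}(1/\varepsilon)))$ classes of $D$-diameter at most $\varepsilon$. For measures with at most $m$ atoms, $\exp(O_d(m\log(1/\varepsilon)))$ classes suffice.
\end{lemma}

\begin{proof}
It is enough to obtain diameter $O(\varepsilon)$. Functions in $\mathcal F_B$ are $1$-Lipschitz and take values in $[0,1]$. We may therefore move each measure $\mu$ to a fixed $\varepsilon$-net with $N=O(\varepsilon^{-d})$ points. Rounding all weights down to multiples of $\varepsilon/N$ costs another $\varepsilon$. After rounding, each atom of weight at most $2$ takes $O(\log(1/\varepsilon))$ bits to describe. This proves the second statement. For the first, we reduce the number of atoms before rounding.

The class $\mathcal G=\mathcal F_B-\mathcal F_B$ is convex and symmetric, and it contains $\mathcal F_B$. For a signed measure $x$ on the net, put $\|x\|=\sup_{g\in\mathcal G}\int g\,dx$. Written in $|B|-1$ coordinates, the functions in $\mathcal F_B$ extend to uniformly bounded and uniformly Lipschitz convex functions on a cube. By Bronshtein's theorem, for each $\eta\leq1$ there is an integer $J=O(\eta^{-d/2})$ such that fewer than $e^{J/8}$ balls of radius $\eta$ cover $\mathcal G$.

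We claim that any $J$ points $z_1,\ldots,z_J$ of the net carry a signed measure $x\in[-1,1]^J$ with
\begin{equation}\label{eq:move}
\|x\|_1\geq J/8\qquad\text{and}\qquad\|x\|\leq\eta J.
\end{equation}
Suppose not. For $\sigma\in\{-1,1\}^J$, the set $X_\sigma$ of all $x$ with $0\leq\sigma_ix_i\leq1$ and $\sum_i\sigma_ix_i\geq J/8$ is compact and convex. The minimax theorem gives $g_\sigma\in\mathcal G$ with $\int g_\sigma\,dx>\eta J$ for all $x\in X_\sigma$. Then $\sigma_ig_\sigma(z_i)\leq\eta$ holds for fewer than $J/8$ indices, since otherwise the restriction of $\sigma$ to those indices would violate this inequality. If $\sigma$ and $\tau$ differ in at least $J/4$ places, it follows that $g_\sigma$ and $g_\tau$ differ by more than $2\eta$ at some $z_i$. The Gilbert--Varshamov bound now contradicts the choice of $J$.

Let $\phi(t)=t\log(e/t)$ on $[0,1]$ and $\phi(t)=1$ for $t\geq1$. Put $H(\nu)=\sum_z\phi(\nu(z))$, $\lambda=\varepsilon/(1+\log N)$ and $\eta=\lambda/400$. Choose a nonnegative measure $\nu$ on the net that minimizes $\|\nu-\mu\|+\lambda H(\nu)$. A minimizer exists because $H\geq0$ and $\|\nu-\mu\|$ bounds the difference of the total masses. Comparison with $\mu$ gives $\|\nu-\mu\|\leq\varepsilon$, so $\nu$ has mass at most $2$.

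Suppose that $J$ weights of $\nu$ lie in $(t,2t]$, where $t\leq1/4$. Take $x$ as in \eqref{eq:move} on these points. Both measures $\nu\pm tx$ are nonnegative, and $\phi''\leq-1/(3t)$ on $(0,3t]$. Therefore
\[
\frac{H(\nu+tx)+H(\nu-tx)}2\leq H(\nu)-\frac t6\|x\|_2^2\leq H(\nu)-\frac{tJ}{384}.
\]
The term $\|\nu-\mu\|$ grows by at most $\lambda tJ/400$, so one of the two signs lowers the objective. This is impossible. Summing over dyadic intervals, only $O(J\log(N/\varepsilon))$ weights of $\nu$ survive rounding. Since $J=O((\log(1/\varepsilon)/\varepsilon)^{d/2})$, the first statement follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
For the upper bound, put $\varepsilon=L/(4|\states|n)$. Every ambiguity set has at most $k$ elements. Group the sensors according to the class of $\mu_B$ in Lemma~\ref{lem:cover}, for all $B$ with $|B|\leq k$. The logarithm of the number of groups satisfies the stated bound. Choose a world $M^\circ$ in each group. For calibrated sensors, the rule of Lemma~\ref{lem:plan} is one deterministic agent for the whole group. Applying that lemma in both directions shows that, in each world $M$ of the group, this agent succeeds with probability at least $(1-L/(4n))^{2n}V_M(\psi)\geq e^{-L}V_M(\psi)$.

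For the lower bound, let $\rho=e^{-L}$ and let $J\geq1$ be an integer to be chosen at the end. We construct at least $e^{J/8}$ sensors, and show that no agent serves more than $8/\rho^2$ of them. Constants depend only on $P$ and $s_0$, and distances are Euclidean.

\emph{Step 1: the sensors.} Choose a word, of length $t$, that can lead $s_0$ to each state of a set $B$ with $|B|=k$. By Lemma~\ref{lem:balance} there are balanced possible loops $(\lambda_s)_{s\in B}$, of length $r>t$, with $\lambda_s(t)=s$. For $x\in(\frac12,\frac32)^{\states}$ and $0\leq i<r$, put
\[
\theta_i(x)=\big[(x(\lambda_s(i)))_{s\in B}\big]\in\Delta(B).
\]
In particular, $\theta_t(x)=[x|_B]$, and $\theta_0(x)$ is the uniform vector. Each of the maps $x\mapsto\theta_i(x)$ and $x\mapsto\theta_i(2\cdot\mathbf1-x)$ is rational. So it either equals $\theta_t$ identically or differs from it on a dense open set. Hence there are an open ball $\mathcal U$ and $h_0>0$ such that each map of the second kind sends $\mathcal U$ to a set at distance at least $h_0$ from $\theta_t(\mathcal U)$.

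The set $\theta_t(\mathcal U)$ contains a ball of dimension $d$. We can therefore choose $x_{j,0},x_{j,1}\in\mathcal U$, for $1\leq j\leq J$, such that the $2J$ points $z_{j,i}=\theta_t(x_{j,i})$ are at pairwise distance at least $h$. Here $h$ is a small constant times $J^{-1/d}$, and $h\leq\min\{h_0,1\}$.

Let $r_\kappa$ be the length of a letter. Fix a constant $0<\eta\leq1/(32r^2)$ with $(1+\eta)^{r_\kappa}\leq\sqrt2$. For $\sigma\in\{0,1\}^J$ define a sensor with $2J+1$ observations by
\[
\Omega^\sigma(\bot|s)=1-\eta,\qquad
\Omega^\sigma((j,\sigma_j,+)|s)=\frac{\eta\,x_{j,\sigma_j}(s)}{2J},\qquad
\Omega^\sigma((j,\sigma_j,-)|s)=\frac{\eta\,(2-x_{j,\sigma_j}(s))}{2J}.
\]
The normalized likelihood vector of a symbol is the same in every sensor that uses it. An agent for the calibrated versions thus gives an equally good agent for these sensors, and it is enough to prove the bound for them. We write $V_\sigma$, $\Pr_\sigma$ and $\E_\sigma$ for the world with sensor $\Omega^\sigma$. Let $\Sigma\subseteq\{0,1\}^J$ be a Gilbert--Varshamov code.

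\emph{Step 2: a game suited to each sensor.} Let $Y\subseteq\Delta(B)$ be an $h/2$-net with $O(J)$ points that contains every $z_{j,i}$. Give its elements distinct binary names $e(y)$ of a common length $\ell_Y=O(\log 2J)$. For $\tau\in\Sigma$, let $Z_\tau=\{z_{j,\tau_j}:1\leq j\leq J\}$, and define a loop task by
\[
u_\tau(\lambda_s\kappa_{e(y)})=3-\|y-\mathbf1_s\|_2^2+\frac{h^2}2\,\mathbf1[y\in Z_\tau]\ \in[1,4],
\]
and $u_\tau=0$ elsewhere. Here $\mathbf1_s$ is the vertex of $\Delta(B)$ at $s$. The agent reports a belief $y$ about which loop it has travelled. It receives a Brier score \cite{brier} and a bonus for reports in $Z_\tau$.

Draw $s$ uniformly from $B$, draw $o_0,\ldots,o_{r-1}$ along $\lambda_s$, and let $\zeta$ be the posterior of $s$. Given these observations, the rest of the run does not depend on $s$. By Lemma~\ref{lem:devices}(a), it is then optimal to choose a single report. Thus $V_\sigma(u_\tau)=kP(\lambda_s)P(\kappa_0)^{\ell_Y}\,\E_\sigma f_\tau(\zeta)$, where
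\[
f_\tau(z)=2+\|z\|_2^2+\max_{y\in Y}\Big(-\|z-y\|_2^2+\frac{h^2}2\,\mathbf1[y\in Z_\tau]\Big).
\]
We always have $|f_\sigma-f_\tau|\leq h^2/2$. If $z$ is at distance at least $h$ from every $z_{j,i}$, then no $z_{j,i}$ attains the maximum, and $f_\sigma(z)=f_\tau(z)$. At $z=z_{j,\sigma_j}$, the difference $f_\sigma(z)-f_\tau(z)$ is $h^2/2$ if $\sigma_j\neq\tau_j$, and it is zero otherwise.

Let $\sigma\neq\tau$ be in $\Sigma$. If at most one observation differs from $\bot$, then by Step 1 the posterior $\zeta$ is either some $z_{j,\sigma_j}$ or at distance at least $h$ from every $z_{j,i}$. In both cases $f_\sigma(\zeta)\geq f_\tau(\zeta)$. The difference is $h^2/2$ when the only such observation is $o_t=(j,\sigma_j,+)$ with $\sigma_j\neq\tau_j$. This has probability at least $(1-\eta)^{r-1}\frac J4\frac\eta{4J}\geq\eta/32$. Two or more observations differ from $\bot$ with probability at most $r^2\eta^2/2\leq\eta/64$. Hence $\E_\sigma[f_\sigma(\zeta)-f_\tau(\zeta)]\geq\eta h^2/128$. Since $f_\sigma\leq4$,
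\[
V_\sigma(u_\tau)\leq\Big(1-\frac{\eta h^2}{512}\Big)V_\sigma(u_\sigma).
\]
Put $T=\lceil512\log(4/\rho)/(\eta h^2)\rceil$ and $\psi_\tau=\Lot_{2T}(u_\tau^T)$. Lemmas~\ref{lem:product} and~\ref{lem:devices}(b) give $V_\sigma(\psi_\sigma)>0$ and
\begin{equation}\label{eq:gap}
V_\sigma(\psi_\tau)\leq\frac\rho2\,V_\sigma(\psi_\sigma)\qquad(\sigma\neq\tau).
\end{equation}

\emph{Step 3: the agent must name its sensor.} Let $\ell=\lfloor2\log_2(2/\rho)\rfloor+1$. Suppose that one agent is $(1-\rho)$-optimal for $2^\ell$ members of $\Sigma$. Give these members distinct names $e(\sigma)\in\{0,1\}^\ell$, and let $\xi$ be the union of the sets $\kappa_{e(\sigma)}\psi_\sigma$ over them. This goal asks the agent to choose a game and then win it. Assume for now that $\xi\in\Phi_n$, and let the agent pursue it.

Put $p=P(\kappa_0)^\ell$. Then $V_\sigma(\xi)\geq pV_\sigma(\psi_\sigma)$. By Lemma~\ref{lem:product}, Lemma~\ref{lem:devices}(a) and \eqref{eq:gap}, the agent succeeds under $\Omega^\sigma$ with probability at most
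\[
\sum_\tau\Pr\nolimits_\sigma(\kappa_{e(\tau)})\,V_\sigma(\psi_\tau)\leq\Big(\Pr\nolimits_\sigma(\kappa_{e(\sigma)})+\frac{\rho p}2\Big)V_\sigma(\psi_\sigma).
\]
It follows that $\Pr_\sigma(\kappa_{e(\sigma)})\geq\rho p/2$ for each of the $2^\ell$ members.

The agent sees too little while spelling a name for this to be possible. Following Shtarkov's normalization \cite{shtarkov}, define
\[
\bar\Omega(o|s)=\frac1{1+\eta}\max_{\sigma\in\{0,1\}^J}\Omega^\sigma(o|s).
\]
This is a sensor, because the maxima sum to $(1-\eta)+2\eta$. The probability of a name involves $\ell r_\kappa$ observations, so $\Pr_\sigma(\kappa_e)\leq(1+\eta)^{\ell r_\kappa}\Pr_{\bar\Omega}(\kappa_e)\leq2^{\ell/2}\Pr_{\bar\Omega}(\kappa_e)$. Summing, and using Lemma~\ref{lem:devices}(a) for $\bar\Omega$, we get $2^\ell\rho p/2\leq2^{\ell/2}p$. This contradicts the choice of $\ell$.

Each agent therefore serves fewer than $2^\ell\leq8/\rho^2$ members of $\Sigma$, and at least $e^{J/8-2L}/8$ agents are needed.

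It remains to choose $J$. The walks in $\xi$ have length $O((L+1)J^{2/d}\log 2J)$. Take
\[
J=\Big\lfloor c'\min\Big\{m,\Big(\frac n{(L+1)\log n}\Big)^{d/2}\Big\}\Big\rfloor
\]
for a small constant $c'>0$. If $J\geq1$, then $2J+1\leq m$ and $\xi\in\Phi_n$, and the lower bound follows. If $J=0$, the stated bound is negative for suitable $c$ and $C$.
\end{proof}

In the chain of Example~\ref{ex:chain}, two attempts to move right followed by two attempts to move left can end in any state. So $k=5$, and for fixed $L$ the worst sensors require $n^2$ bits, up to logarithmic factors.

The transition kernel is much cheaper. Fix the sensor and $L$, and consider the kernels whose nonzero entries are at least some $p_0>0$. Group them by their supports and by the logarithms of their nonzero entries, rounded down to multiples of $L/(2n)$. Within a group, the success probability of any policy on a goal in $\Phi_n$ varies by a factor of at most $e^{L/2}$. An optimal agent for one member thus serves the whole group, and $O(\log n)$ bits identify the group.

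Theorem~\ref{thm:bits} also tells us how far randomization goes with no advice.

\begin{corollary}\label{cor:ignorant}
Let $P$ and $k$ be as in Theorem~\ref{thm:bits}. The best fraction of the optimum that a single stochastic agent can guarantee, over all goals in $\Phi_n$ and all finite calibrated sensors, is
\[
\exp\big(-n^{(k-1)/(k+1)+o(1)}\big).
\]
\end{corollary}

\begin{proof}
If one agent guarantees $e^{-L}$ with $L\leq n$, then $\Bits(n,L,\infty)=0$. The lower bound then shows that $L+1$ is at least a constant times $(n/\log n)^{d/(d+2)}$. Conversely, take $L=n^{d/(d+2)}$ and follow a uniformly random one of the $N$ agents from the upper bound. Such a mixture is realized by a stochastic policy, by conditioning on the actions already played. It guarantees $e^{-L}/N$, and $L+\log N\leq n^{d/(d+2)+o(1)}$.
\end{proof}

The transition kernel can be recovered from deterministic agents using goals of width $2$ \cite{cifuentes}. Our goals are much wider, and Corollary~\ref{cor:ignorant} would be false for goals of polynomial width. Suppose that every action leads to a uniformly random state. For a single sequence in a goal of $\Phi_n$, it is optimal to maximize at each step the posterior probability of meeting the current condition. This requires only the calibrated observation. Choosing one of $w$ sequences at random then secures a fraction $1/w$ of the optimum, for every calibrated sensor.

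\section{Conclusion}\label{sec:conc}

For finite communicating worlds and goals over hidden states, we have described what the first actions of a general agent must contain when $0<\delta<1/2$. It is the transition kernel together with the Blackwell class of the sensor on each ambiguity set. These determine the belief dynamics and the value of every goal. The meaning of individual observations can sometimes be learned on the way, but their informativeness has to be known at the first step.

The sensor can also account for nearly all of the agent's knowledge. Even an agent that is handed the dynamics and its exact current belief needs about $n^{(k-1)/2}$ bits, in the worst case, to anticipate what it will observe. This holds at every fixed regret level in $(0,1)$, with or without randomization.

Some limits remain. The estimator in Theorem~\ref{thm:extract} comes with no bound on its running time, and its constant depends on the world. The bounds in Theorem~\ref{thm:bits} differ by logarithmic factors. Theorem~\ref{thm:extract} and the lower bound on bits apply to agents that are $\delta$-optimal on $\Psi_n$, since $\Phi_n\subseteq\Psi_n$. The upper bound on bits and the optimality of the rate $1/n$ are proved only for $\Phi_n$, because a goal containing $\Diamond$ allows unboundedly many observations. Finally, it is open how the required knowledge of the sensor grows with the width of the goals.

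\end{document}
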